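# Non-Atomic Reads Slow Down the Last Iterate of an Accelerated Fixed-Point Method: Lower Bounds and an Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the accelerated fixed-point method (AFP) of Nguyen-Trung and Tran-Dinh when its iterate is not read atomically. For a $\beta$-co-coercive operator, delays at most $\tau$, and atomic reads, the squared residual of its last iterate is $O(1/k^2)$. We keep its parameter rule and allow any constant stepsize $0<\eta<4\beta/(2\tau+1)$.

Suppose first that each of the last $\tau$ updates may be seen through an arbitrary symmetric matrix between $0$ and $\mathbb I$ (*mixed reads*). We prove that the dimension-free worst-case rate is then exactly $\Theta(k^{-2+\rho(\alpha)})$, where
$$\alpha=\frac{\eta\tau}{4\beta-\eta(\tau+1)},\qquad \rho(\alpha)=\frac{1-\sqrt{1-\alpha^2}}{1+\sqrt{1-\alpha^2}}\in(0,1).$$
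When coordinates merely have different ages (*torn reads*), the loss in the exponent lies between $\rho(2\alpha/\pi)$ and $\rho(\alpha)$. Any loss below $\rho(2\alpha/\pi)$ already occurs for linear operators in dimension $O(\log k)$, with a number of memory blocks independent of $k$. In both models, tuning $\eta$ to a horizon $k\ge3\tau$ gives $\Theta(\tau^2\log(k/\tau)/k^2)$. In contrast, the convergence of the iterates and the accelerated rate of the best iterate survive. Our lower bounds concern AFP, not all algorithms.

## 1 Introduction

**(a) Problem statement.** Let $G:\mathbb R^p\to\mathbb R^p$ be $\beta$-co-coercive, i.e., $\langle Gx-Gy,x-y\rangle\ge\beta\|Gx-Gy\|^2$ for all $x,y$. We study the equation
$$Gx^\star=0.\tag{CE}$$
For $\beta=\frac12$, its solutions are the fixed points of the nonexpansive map $\mathbb I-G$. Nguyen-Trung and Tran-Dinh [14] solve (CE) by the following scheme, started from $z^0=y^0$:
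$$x^{k+1}=y^k-\eta_kG\hat y^k,\qquad z^{k+1}=z^k+\tfrac{\gamma}{s}(x^{k+1}-y^k),\qquad y^{k+1}=\tfrac{t_k-s}{t_k}x^{k+1}+\tfrac s{t_k}z^{k+1}.\tag{AFP}$$
Here $\hat y^k$ is the copy of the iterate that a worker has read.

**Assumption 1.** $G$ is $\beta$-co-coercive with $\beta>0$ and has a root $x^\star$. The delay bound $\tau\ge1$ is an integer, and
$$\gamma\in(0,1],\quad s>1+\gamma,\quad 0<\eta<\frac{4\beta}{2\tau+1},\quad t_k=k+3s+\tau,\quad \eta_k=\frac{\eta t_k}{2(t_k-s)}.\tag{1}$$

This is the parameter rule of [14, Corollary 1], with wider ranges for $s$ and $\eta$. We set $y^k=y^0$ for $k<0$.

**Definition 1 (Read models).** The reads are called:

- *atomic* if $\hat y^k=y^{k-\tau_k}$ with $0\le\tau_k\le\tau$;
- *torn* if $\hat y^k_i=y_i^{k-\tau_{k,i}}$ with $0\le\tau_{k,i}\le\tau$ for every coordinate $i$;
- *mixed* if, for some symmetric matrices $0\preceq D_{k,j}\preceq\mathbb I$,
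$$\hat y^k=y^k-\sum_{j=1}^\tau D_{k,j}(y^{k-j+1}-y^{k-j}).\tag{2}$$

Torn reads are the usual inconsistent reads of shared-memory computing [10]. They satisfy (2) with diagonal $0/1$ matrices, and mixed reads are their basis-free relaxation.

Let $\mathcal W_K^{\rm at}\le\mathcal W_K^{\rm torn}\le\mathcal W_K^{\rm mix}$ be the suprema of $\beta^2\|Gy^K\|^2/\|y^0-x^\star\|^2$ over all $p$, $G$, $x^\star$, $y^0\ne x^\star$, and all reads of the given type. Our rates are expressed through
$$N:=\frac{\eta K}{2\beta},\qquad\alpha:=\frac{\eta\tau}{4\beta-\eta(\tau+1)}\in(0,1),\qquad\rho(a):=\frac{1-\sqrt{1-a^2}}{1+\sqrt{1-a^2}}\in\Big[\frac{a^2}4,a^2\Big].\tag{3}$$

**(b) Motivation.** For atomic reads, [14] proves $\|Gy^K\|^2=O(\tau^2/K^2)$. This bound leaves little room for improvement. The order $1/K^2$ is optimal without delays [16], and a linear slowdown in $\tau$ is unavoidable for neighbouring problem classes [1, 6]. It is therefore natural to try to weaken the hypotheses.

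The analysis of [14] bounds the oracle error by recent increments $Gy^{l}-Gy^{l-1}$. This works because an atomic read returns a point of the trajectory. Atomicity requires a lock or a second buffer, which non-accelerated methods such as ARock [17] can avoid. A torn copy, however, is generally not on the trajectory. We ask whether the accelerated rate survives such reads and, if not, what replaces it.

**(c) Our contributions.** Under Assumption 1, we prove the following results. The constants depend only on $s$, $\gamma$, and an upper bound $\bar\alpha<1$ on $\alpha$, unless stated otherwise.

- (i) For mixed reads, $\mathcal W_K^{\rm mix}\asymp(1+N)^{-2+\rho(\alpha)}$. The upper bound covers nonlinear operators, and linear operators attain the lower bound (Theorems 1 and 2).
- (ii) For torn reads, $\mathcal W_K^{\rm torn}\ge c(1+N)^{-2+\rho(2\alpha/\pi)}$. For fixed parameters, any smaller loss occurs with a fixed number of blocks in dimension $O(\log K)$, with constants depending on the parameters and the loss (Theorem 3).
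- (iii) For $K\ge3\tau$, the best stepsize in (1) gives $\Theta(\tau^2K^{-2}\log(K/\tau))$ in both non-atomic models (Corollary 1).
- (iv) With atomic reads, the accelerated rate holds on the whole range (1). With mixed reads, the iterates still converge and $\sum_kk\|Gy^k\|^2<\infty$ (Theorem 1). Thus the loss comes from non-atomicity and affects the last iterate but not the best one.

***Construction and analysis highlights.*** First, the lower bound is a cascade over time scales. In a plane where the iterates rotate with a small frequency $\omega$, a read error changes the residual for a time of order $\omega^{-2}$. The permitted error is proportional to the velocity of the whole iterate. When a time $T$ remains, we direct it into the planes with $\omega^2\approx1/T$. These stay excited until the end and raise the velocity available at the next scale. A constant gain per scale gives a power of $K$.

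Second, the upper bound compares AFP with an auxiliary delayed iteration that is slowly pulled toward it. With the right pull, the leading error terms cancel, and the exponent of the cascade appears.

**(d) Related work and comparison.** We discuss three lines of work.

*(i) Accelerated fixed-point methods.* Halpern's iteration and the fast Krasnosel'skiĭ–Mann method have $O(1/k^2)$ rates [5, 12, 16]. The anchored form of AFP in Section 2 is in the spirit of [19]. The closest work is [14]. Its revision [15] reports accelerated rates for a cached, randomized block-coordinate variant under inconsistent reads, implemented through blockwise writes to a few stored vectors. That variant has a different oracle, and we make no claim about it.

*(ii) Inconsistent reads.* Representations such as (2), with diagonal matrices, come from the perturbed-iterate framework [11, 13]. Non-accelerated fixed-point methods are analyzed in [8, 10, 17], and our window sums are a standard tool of that literature. Coleman and Sosonkina [7] observe experimentally that partial overwrites can defeat Anderson acceleration. Censor and Shehu [6] determine minimax rates for monotone variational inequalities with exact delayed responses. We know of no earlier lower bound that separates atomic from torn reads for AFP.

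*(iii) Last-iterate analysis.* Last iterates can be slower than averages in saddle-point problems [9]. Comparison with recent iterates is used in [18], and the idea of a reference point that drifts toward the iterates is due to Zamani and Glineur [20]. Attia et al. [2] use it to obtain an upper bound with a stepsize-dependent exponent for SGD, leaving its tightness open. These arguments use objective values. Since (CE) has none, Lemma 3 replaces the reference point by a reference trajectory. Our self-similar construction resembles those behind anomalous exponents in nonlinear diffusion [3].

**(e) Paper outline.** Section 2 fixes the notation. Section 3 proves the upper bounds, and Section 4 proves the matching lower bound. Section 5 applies the construction to torn reads. The appendices prove the technical lemmas.

## 2 Background and Mathematical Tools

### 2.1 Basic concepts

**(a) Normalization.** After rescaling $G$ and $\eta$ and translating, we may assume in all proofs that $\beta=1$ and $x^\star=0$. Then $G$ is $1$-Lipschitz. We write $R:=\|y^0-x^\star\|$ and
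$$h:=\frac\eta{2\beta},\quad\ell:=h\tau,\quad M:=1-\frac h2,\quad m:=M-\ell,\quad\bar M:=\frac{M+m}2.\tag{4}$$
Then $N=hK$, $0<h\le\ell<M<1$, $\bar M>\frac13$, and $\alpha=\frac{\ell}{2\bar M}=\frac{M-m}{M+m}$. If $\alpha\le\bar\alpha<1$, then $m\ge(1-\bar\alpha)/3$.

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $s,\gamma,\bar\alpha$. Several proofs use a large constant $T_0$. Until $T_0$ is fixed, $c$ and $C$ do not depend on it.

**(b) The underlying monotone operator.** The map $\mathbb I-G$ is firmly nonexpansive. Hence $\{(x-Gx,Gx):x\in\mathbb R^p\}$ is the graph of a maximally monotone operator $A$. By Minty's theorem, for every $\lambda>0$ and every $x$, there is a unique pair with $g\in Aa$ and $a+\lambda g=x$. See [4, Chapters 21 and 23].

**(c) Window sums.** For a sequence $q$, let $\Delta q_k:=q_{k+1}-q_k$ and
$$[q]_k:=\frac1\tau\sum_{j=1}^\tau q_{k-j},\qquad P_k(q):=\frac1\tau\sum_{j=1}^\tau\|q_{k-j}\|^2,\qquad S_k(q):=\frac h\tau\sum_{j=1}^\tau\sum_{i=1}^j\|q_{k-i}\|^2.$$
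These definitions give $S_k(q)\le P_k(q)$, $S_{k+1}(q)\le\|q_k\|^2+P_k(q)$, and
$$\Delta S_k(q)=h\big(\|q_k\|^2-P_k(q)\big)\le2h\langle q_k,q_k-[q]_k\rangle.\tag{5}$$

### 2.2 An anchored form of AFP

Let $b:=s-\gamma>1$ and $n_k:=t_k-s\ge\frac23t_k$, so that $\eta_k=ht_k/n_k$. Define
$$g_k:=G\hat y^k,\quad v_k:=\frac{y^k-y^{k+1}}h,\quad e_k:=\frac sb(y^k-z^k),\quad\tilde z^k:=y^k-e_k,\quad Q_k:=\|v_k\|^2+P_k(v).$$
Eliminating $x^{k+1}$ from (AFP) gives $e_0=0$ and
$$e_{k+1}=\frac{n_k}{t_k}e_k-hg_k,\qquad hv_k=\eta_kg_k+\frac b{n_k}e_{k+1},\qquad\tilde z^{k+1}-\tilde z^k=\frac\gamma{n_k}e_{k+1}.\tag{6}$$
The anchor $\tilde z^{k+1}=(n_k\tilde z^k+\gamma y^{k+1})/(n_k+\gamma)$ is thus a convex combination of $y^0,\dots,y^{k+1}$. The momentum term is
$$f_k:=v_k-g_k=\frac s{t_k}v_k+\frac b{ht_k}e_{k+1}.\tag{7}$$
For mixed reads, $\|\hat y^k-y^k\|\le\ell\sqrt{P_k(v)}$. Moreover, $g_k\in Aa_k$, where
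$$a_k:=\hat y^k-g_k=y^k-\frac h2v_k+f_k-w_k,\qquad w_k:=Mv_k-h\sum_{j=1}^\tau D_{k,j}v_{k-j}.\tag{8}$$
Note that $\|w_k\|^2\le2Q_k$.

## 3 Convergence of AFP with Non-Atomic Reads

Throughout this section, Assumption 1 holds, the reads are mixed, $\alpha\le\bar\alpha<1$, and $\rho:=\rho(\alpha)$.

### 3.1 Key properties

Let $B_\pm:=\frac14(\sqrt M\pm\sqrt m)^2$ and $\sigma:=B_+-B_-=\sqrt{Mm}$. Then $\rho=B_-/B_+$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *For any sequence $r$, put $u:=v-r$ and $\Sigma_k:=B_-S_k(v)+\frac\ell4S_k(u)$. Then*
$$h\langle u_k,w_k\rangle\ge\tfrac M2\Delta S_k(v)+\tfrac{hm}4Q_k-\tfrac{2h}m\|r_k\|^2,\tag{9}$$
$$h\big\langle u_k,\,w_k-\tfrac\ell2(r_k-[r]_k)\big\rangle\ge h\sigma\langle u_k,r_k\rangle-hB_-\|r_k\|^2+\Delta\Sigma_k.\tag{10}$$

**Lemma 2.** *The sequence $y^k$ converges to a root of $G$, $e_k\to0$, and*
$$\sup_k\big(\|y^k\|^2+\|e_k\|^2\big)+\sum_{k\ge0}h(1+ht_k)\big(Q_k+\|f_k\|^2\big)\le CR^2.\tag{11}$$

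### 3.2 A Lyapunov function for the last iterate

Lemma 2 shows that most iterates have a small residual. The next lemma bounds how much the residual can grow after such an iterate.

**Lemma 3.** *Let $\tau\le k_1<K$ and $h(K-k_1)\ge1$. Put*
$$\mathcal F:=\sqrt{Q_{k_1}}+\|f_{k_1}\|+\sum_{k=k_1-\tau}^{K-1}\|\Delta f_k\|.$$
*Then $\|Gy^K\|^2\le C\,(h(K-k_1))^\rho\mathcal F^2$. For atomic reads, $\|Gy^K\|^2\le C\mathcal F^2$.*

*Proof.* Let $T_0\ge2$, $T_k:=T_0+h(K-k)$, and $\nu_k:=\frac{1-\rho}{2T_k}$ for $k_1\le k\le K$.

*Step 1: The reference trajectory.* Set $\bar g_k:=g_{k_1}$ for $k\le k_1$ and $\bar y^{k_1}:=a_{k_1}+\frac h2g_{k_1}$. Given $\bar y^k$ and the past, Minty's theorem determines $\bar g_k$ by
$$\bar g_k\in A\bar a_k,\qquad\bar a_k:=\bar y^k-\tfrac h2\bar g_k-\tfrac\ell2(\bar g_k-[\bar g]_k).$$
This agrees with our choice at $k=k_1$. Next, define
$$r_k:=\bar g_k+f_k,\qquad u_k:=v_k-r_k=g_k-\bar g_k,\qquad\tilde f_k:=Mf_k-\tfrac\ell2(f_k-[f]_k),$$
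$$d_k:=y^k+\tilde f_k-\bar y^k,\qquad d_k^+:=d_k-hu_k,\qquad\bar y^{k+1}:=\bar y^k-h(r_k-\nu_kd_k^+).$$
It follows that
$$d_{k+1}=(1-h\nu_k)d_k^++\Delta\tilde f_k.\tag{12}$$
The numbers $\varepsilon_k:=\|\Delta f_k\|+\|\Delta\tilde f_k\|$ satisfy $\sum_{k=k_1}^{K-1}\varepsilon_k\le C\mathcal F$.

*Step 2: Two monotonicity inequalities.* By (8),
$$a_k-\bar a_k=d_k-\tfrac h2u_k-w_k+\tfrac\ell2(r_k-[r]_k).$$
Hence $\langle u_k,a_k-\bar a_k\rangle\ge0$ gives
$$\tfrac12\|d_k^+\|^2\le\tfrac12\|d_k\|^2-h\big\langle u_k,w_k-\tfrac\ell2(r_k-[r]_k)\big\rangle.\tag{13}$$
Similarly, $\langle\Delta\bar g_k,\Delta\bar a_k\rangle\ge0$ reads
$$\big\langle\Delta\bar g_k,\,r_k-\nu_kd_k^++\tfrac12\Delta\bar g_k\big\rangle+\tfrac\tau2\big\langle\Delta\bar g_k,\Delta\bar g_k-[\Delta\bar g]_k\big\rangle\le0.$$
Put $\xi_k:=r_k-\nu_kd_k$, $\zeta_k:=r_k-\nu_kd_k^++\Delta\bar g_k$, and $\Gamma_k:=\frac\tau{4h}S_k(\Delta\bar g)$. By (5),
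$$\tfrac12\|\zeta_k\|^2+\Gamma_{k+1}\le\tfrac12\|\xi_k+h\nu_ku_k\|^2+\Gamma_k.\tag{14}$$

*Step 3: The Lyapunov function.* Define
$$\Phi_k:=\tfrac12\|\xi_k\|^2+\Gamma_k+\frac{\nu_k}\sigma\Big(\tfrac12\|d_k\|^2+\Sigma_k\Big).$$
The initialization gives $\Gamma_{k_1}=0$, $\|d_{k_1}\|\le C\mathcal F$, and $\Phi_{k_1}\le C\mathcal F^2$. Let
$$\Lambda_0:=T_{k_1}^\rho\mathcal F^2,\qquad\Lambda:=\max\Big\{\Lambda_0,\max_{k_1\le k\le K}T_k^\rho\Phi_k\Big\},\qquad\lambda_k:=\Lambda T_k^{-\rho}.$$
Since $\Phi_k\le\lambda_k$ and $\mathcal F^2\le\lambda_k\le\lambda_{k+1}\le2\lambda_k$, we have
$$\|\xi_k\|^2+\max_{0\le j\le\tau}\|r_{k-j}\|^2\le C\lambda_k,\qquad\|d_k\|^2\le CT_k\lambda_k,\qquad\|u_k\|^2+\Sigma_{k+1}\le C(\lambda_k+Q_k).\tag{15}$$
We collect lower-order terms in $\mathcal E_k:=hT_k^{-3/2}(\lambda_k+Q_k)+\varepsilon_k\sqrt{\lambda_k}$.

Insert (10) into (13), multiply by $\nu_k/\sigma$, and add (14). The terms linear in $u_k$ combine to
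$$h\nu_k\langle\xi_k-r_k,u_k\rangle=-h\nu_k^2\langle d_k,u_k\rangle=O(\mathcal E_k).$$
Also, $h^2\nu_k^2\|u_k\|^2=O(\mathcal E_k)$, $\nu_kB_-/\sigma=\rho/(2T_k)$, and $\|r_k\|^2=\|\xi_k\|^2+O(T_k^{-1/2}\lambda_k)$. Therefore
$$\tfrac12\|\zeta_k\|^2+\Gamma_{k+1}+\frac{\nu_k}\sigma\Big(\tfrac12\|d_k^+\|^2+\Sigma_{k+1}\Big)\le\Phi_k+\frac{\rho h}{2T_k}\|\xi_k\|^2+C\mathcal E_k.\tag{16}$$

We now compare the left side with $\Phi_{k+1}$, using (12), (15), and $\|x'\|^2\le\|x\|^2+2\|x'\|\|x'-x\|$.

- The vector $\xi_{k+1}-\zeta_k=\Delta f_k+\nu_kd_k^+-\nu_{k+1}d_{k+1}$ has norm at most $C\varepsilon_k+ChT_k^{-2}\|d_{k+1}\|$. Thus $\|\xi_{k+1}\|^2\le\|\zeta_k\|^2+C\mathcal E_k$.
- Since $\nu_{k+1}-\nu_k=O(hT_k^{-2})$, we have $(\nu_{k+1}-\nu_k)\Sigma_{k+1}\le C\mathcal E_k$.
- We have $\nu_{k+1}(1-h\nu_k)^2=\nu_k\big(1+\rho h/T_k+O(hT_k^{-2})\big)$ and $\|d_k^+\|^2=\|d_k\|^2+O\big(T_k^{1/2}(\lambda_k+Q_k)\big)$. Thus
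$$\nu_{k+1}\|d_{k+1}\|^2\le\nu_k\|d_k^+\|^2+\frac{\rho h}{T_k}\nu_k\|d_k\|^2+C\mathcal E_k.$$

Together with (16), these estimates yield
$$\Phi_{k+1}\le(1+\rho h/T_k)\Phi_k+C\mathcal E_k.$$
Concavity gives $T_{k+1}^\rho(1+\rho h/T_k)\le T_k^\rho$, and $\sum_{k<K}hT_k^{-3/2}\le2T_0^{-1/2}$. Summing, we obtain
$$\Lambda\le C\big(\Lambda_0+\sqrt{\Lambda_0\Lambda}+T_0^{-1/2}\Lambda+H\big),\qquad H:=\sum_{k=k_1}^{K-1}hT_k^{\rho-3/2}Q_k.\tag{17}$$

*Step 4: Bounding $H$.* Let $Z_k:=\frac12\|d_k\|^2+\frac M2S_k(v)$. By (9), (12), (13), (15), and Young's inequality,
$$Z_{k+1}+\tfrac{hm}8Q_k\le Z_k+Ch\lambda_k+C\varepsilon_k\sqrt{T_k\lambda_k}.$$
Multiply by $\theta_k:=T_k^{\rho-3/2}$. Since $\theta_{k+1}-\theta_k\le Ch\theta_k/T_k$ and $Z_{k+1}\le C(T_k\lambda_k+Q_k)$, we get
$$\theta_{k+1}Z_{k+1}+\Big(\frac m8-\frac C{T_0}\Big)h\theta_kQ_k\le\theta_kZ_k+ChT_k^{-3/2}\Lambda+C\varepsilon_k\sqrt\Lambda.$$
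For large $T_0$, summation gives $H\le C(\Lambda_0+\sqrt{\Lambda_0\Lambda}+T_0^{-1/2}\Lambda)$. Insert this into (17) and fix $T_0$ large. Then $\Lambda+H\le C\Lambda_0$.

On the last $\lceil1/h\rceil$ indices before $K$, we have $T_k\le T_0+2$, so $\sum hQ_k\le C\Lambda_0$ there. One of these indices has $Q_k\le C\Lambda_0$, and the Cauchy–Schwarz inequality gives $\|y^K-y^k\|^2\le C\Lambda_0$. Hence
$$\|Gy^K\|\le\|v_k\|+\|f_k\|+\|\hat y^k-y^k\|+\|y^k-y^K\|\le C\sqrt{\Lambda_0}.$$
This proves the first claim.

*Step 5: Atomic reads.* Let $q_k:=Gy^{k+1}-Gy^k$. Co-coercivity gives $\|q_k\|^2\le-h\langle q_k,v_k\rangle$, and atomicity gives $\|g_k-Gy^k\|\le\tau\sqrt{P_k(q)}$. Since $v_k=g_k+f_k$ and $M>\ell$,
$$\tfrac h2\big(\|Gy^{k+1}+f_k\|^2-\|Gy^k+f_k\|^2\big)\le-M\|q_k\|^2+\tfrac\ell2\big(\|q_k\|^2+P_k(q)\big)\le-\tfrac\tau2\Delta S_k(q).$$
Thus $\big(\|Gy^k+f_k\|^2+\frac\tau hS_k(q)\big)^{1/2}$ increases by at most $\|\Delta f_k\|$ at step $k$. At $k_1$ it is at most $C\mathcal F$, because $\|q_k\|\le h\|v_k\|$. The second claim follows. $\square$

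### 3.3 Main result 1: Convergence rates

**Theorem 1.** *Suppose that Assumption 1 holds, $\alpha\le\bar\alpha<1$, and the reads are mixed. Then the following statements hold with $C=C(s,\gamma,\bar\alpha)$.*

- **(i) Convergence and summability.** *The iterates $y^k$ converge to a root of $G$, and $\beta^2\sum_kh(1+hk)\|Gy^k\|^2\le CR^2$.*
- **(ii) Last iterate.** *$\beta^2\|Gy^K\|^2\le CR^2(1+N)^{-2+\rho(\alpha)}$ for all $K$.*
- **(iii) Atomic reads.** *If the reads are atomic, then $\beta^2\|Gy^K\|^2\le CR^2(1+N)^{-2}$ for all $K$.*

*Along each fixed trajectory, the rates in* (ii) *and* (iii) *also hold with $o(\cdot)$ as $K\to\infty$.*

*Proof.* Part (i) follows from Lemma 2 and $\|Gy^k\|\le2\sqrt{Q_k}+\|f_k\|$. If $N\le8$, parts (ii) and (iii) follow from $\|y^K\|\le CR$.

Let $N>8$, so that $K>8\tau$. Define
$$\mathcal R_K^2:=\sum_{k\ge K/8}h^2t_kQ_k+\sup_{k\ge K/8}\|e_k\|^2.$$
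By Lemma 2, $\mathcal R_K\le CR$ and $\mathcal R_K\to0$. Some integer $k_1\in[K/4,K/2]$ satisfies $Q_{k_1}\le C\mathcal R_K^2/N^2$. For $k\ge k_1-\tau\ge K/8$, identities (6) and (7) give
$$\|f_k\|\le C\Big(\frac{\|v_k\|}K+\frac{\mathcal R_K}N\Big),\qquad\|\Delta f_k\|\le\frac CK\Big(\|v_k\|+\|v_{k+1}\|+\frac{\mathcal R_K}N\Big).$$
By the Cauchy–Schwarz inequality, $K^{-1}\sum_{K/8\le k\le K}\|v_k\|\le C\mathcal R_K/N$. Hence $\mathcal F\le C\mathcal R_K/N$, and Lemma 3 gives the remaining claims. $\square$

In particular, (i) implies $\min_{K/2\le k\le K}\|Gy^k\|^2=o(1/K^2)$.

## 4 A Matching Lower Bound for Mixed Reads

Our examples use only the two snapshots $y^k$ and $y^{k-\tau}$. Write
$$\delta_k:=\tfrac12(y^{k-\tau}-y^k),\qquad q_k:=\hat y^k-\tfrac12(y^k+y^{k-\tau}).$$
For $\vartheta\le1$, call the reads *$\vartheta$-admissible* if $\|q_k\|\le\vartheta\|\delta_k\|$ for $0\le k<K$. Such reads are mixed. Indeed, $q_k=J_k\delta_k$ for a multiple $J_k$ of an orthogonal reflection with $\|J_k\|\le1$, and (2) holds with $D_{k,j}=\frac12(\mathbb I+J_k)$.

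### 4.1 Two building blocks

The following lemmas hold under (1) and are proved in Appendix B. The first provides the drift that starts the cascade.

**Lemma 4.** *Let $Gy=\frac{2y}{9(s+1)(1+N)}$ on $\mathbb R$ and $y^0=1$. For any mixed reads, $y^K\ge\frac12$ and $v_k\ge c/(1+N)$ for $0\le k<K$, where $c=c(s)>0$.*

Together with Theorem 1, this gives $\mathcal W_K^{\rm at}\asymp(1+N)^{-2}$.

The second block is a rotating mode in $\mathbb C\cong\mathbb R^2$. For $T_0\ge0$, let $T_k:=T_0+h(K-k)$.

**Lemma 5.** *Let $\psi\in C^3([0,\infty))$ be real, with $|\psi^{(j)}(x)|\le C_\psi e^{-\kappa x}$ for $0\le j\le3$ and some $\kappa>0$. Let $N\ge4$ and $1/N\le\mu\le1$. There are a linear $1$-co-coercive operator $G$ on $\mathbb C$ and read points $\hat y^k$, continuous in $\mu$, for which AFP started at $y^0=0$ has the following properties.*

- *(i) $|Gy^K|\ge\frac12|\psi(\mu T_0)|$.*
- *(ii) $q_k=\delta_k=0$ if $k<\tau$, or if $\psi$ vanishes on $[\mu T_{k+1},\infty)$.*
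- *(iii) For $\vartheta\in(0,1]$, put $a:=\vartheta\alpha$ and $\Psi:=a^2\psi^2-(\psi-\psi')^2$. For $0\le k<K$,*
$$\vartheta^2|\delta_k|^2-|q_k|^2\ge\bar M^2\Psi(\mu T_k)-C\Big(\sqrt\mu\,e^{-\kappa\mu T_k}+\frac1{\mu N}\Big),\tag{18}$$
*where $C$ depends only on $s$, $C_\psi$, and $\kappa$.*

Here and below, $T_k$ always means $T_0+h(K-k)$ when $k$ is an iteration index, including the initial one. A single mode need not be admissible. We will combine modes so that the left sides of (18) have a nonnegative sum.

### 4.2 Main result 2: The exact exponent

**Theorem 2.** *Suppose that (1) holds, $\vartheta\in[\frac12,1]$, and $a:=\vartheta\alpha\le\bar a<1$. For every $K\ge1$, there are a linear $\beta$-co-coercive operator $G$ in finite dimension, a point $y^0\ne0$, and $\vartheta$-admissible reads such that*
$$\beta^2\|Gy^K\|^2\ge c\,(1+N)^{-2+\rho(a)}\|y^0\|^2,\qquad c=c(s,\gamma,\bar a)>0.$$
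*Consequently, for $\alpha\le\bar\alpha<1$,*
$$\mathcal W_K^{\rm mix}\asymp(1+N)^{-2+\rho(\alpha)},$$
*with constants depending only on $s,\gamma,\bar\alpha$.*

*Proof.* In this proof, $\rho:=\rho(a)$, and constants depend only on $s,\gamma,\bar a$. If $N$ is below any given constant, Lemma 4 with $q_k=0$ proves the lower bound. We may therefore assume $N\ge T_0\geq 4$, with $T_0$ chosen below.

*Step 1: The profile.* Let $\lambda:=\sqrt{1-a^2}$ and
$$\psi(x):=\big(1+(1+\lambda)x\big)e^{-\lambda x},\qquad\text{so that}\qquad\psi(x)-\psi'(x)=(1+\lambda)^2xe^{-\lambda x}.\tag{19}$$
Lemma 5 applies with $\kappa=\frac12\sqrt{1-\bar a^2}$. For $r>0$, three Gamma integrals and the identity $\rho=\frac{1-\lambda}{1+\lambda}$ give
$$\begin{aligned}\widehat\Psi(r):=\int_0^\infty x^{r-1}\Psi(x)\,dx&=\frac{\Gamma(r)}{(2\lambda)^r}\Big[(1-\lambda^2)\Big(1+\frac{(1+\lambda)r}\lambda\Big)-\frac{(1+\lambda)^3r(r+1)}{2\lambda}\Big]\\&=\frac{(1+\lambda)^3\Gamma(r)}{(2\lambda)^{r+1}}(\rho-r)(1+r-\rho).\end{aligned}\tag{20}$$
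In particular, $\widehat\Psi(\rho)=0$ and $\widehat\Psi(\rho+\frac12)\le-\frac12$.

*Step 2: Weighting the modes.* For $L\ge1$, define $\varpi(\mu):=\mu^{\rho-1}(1-L\sqrt\mu)$. By (20), for every $T>0$,
$$\int_0^\infty\varpi(\mu)\Psi(\mu T)\,d\mu\ge\frac L2T^{-\rho-1/2}.$$
Choose a constant $X\ge4$ such that $\int_X^\infty x^{\rho-1/2}|\Psi(x)|\,dx\le\frac14$, and set $T_0:=XL^2$. We restrict the integral to $\mathcal I:=[1/N,L^{-2}]$, where $\varpi\ge0$. For $T\ge T_0$, the discarded parts are bounded as follows.

- For $\mu>L^{-2}$, we have $|\varpi(\mu)|\le L\mu^{\rho-1/2}$. This part has absolute value at most $\frac L4T^{-\rho-1/2}$.
- For $\mu<1/N$, we have $0\le\varpi(\mu)\le\mu^{\rho-1}$ and $\Psi\le Ca^2$. This part is at most $Ca^2N^{-\rho}/\rho\le CN^{-\rho}$.

The integral of the error term in (18) against $\varpi$ over $\mathcal I$ is at most $C(T_k^{-\rho-1/2}+N^{-\rho})$. None of these constants depends on $L$. Since $\bar M>\frac13$, we can fix $L$ so large that, for all $k<K$,
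$$\int_{\mathcal I}\varpi(\mu)\big(\vartheta^2|\delta_k|^2-|q_k|^2\big)\,d\mu\ge\Big(\frac L{36}-C\Big)T_k^{-\rho-1/2}-C_1N^{-\rho}\ge-C_1N^{-\rho}.\tag{21}$$
For $\mu\le1/T_0$, we have $1-L\sqrt\mu\ge\frac12$ and $\psi(\mu T_0)\ge1/e$. Hence
$$\int_{\mathcal I}\varpi(\mu)|Gy^K|^2\,d\mu\ge\frac c\rho\big(T_0^{-\rho}-N^{-\rho}\big).\tag{22}$$

By Carathéodory's theorem, a nonnegative measure with finite support reproduces the $K+1$ integrals in (21) and (22). Take the orthogonal sum of the corresponding modes, scaling each trajectory by the square root of its weight.

*Step 3: Adding the drift.* Add the coordinate of Lemma 4, with $q_k=0$ and initial value $R$, where
$$R^2:=C_2N^{2-\rho}/\rho.$$
Then $\|y^0\|=R$. For $\tau\le k<K$, this coordinate has $|\delta_k|\ge c\ell R/N$. Since $\ell\ge\frac23a$ and $a^2\ge\rho$, it adds at least $cC_2N^{-\rho}$ to $\vartheta^2\|\delta_k\|^2$. A large constant $C_2\ge1$ therefore covers the deficit in (21). For $k<\tau$, we have $q_k=0$. Thus the reads are $\vartheta$-admissible.

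The drift also adds at least $cN^{-\rho}/\rho$ to $\|Gy^K\|^2$. Together with (22), this gives
$$\|Gy^K\|^2\ge c/\rho\ge c'N^{-2+\rho}R^2.$$
The last assertion follows by taking $\vartheta=1$ and applying Theorem 1. $\square$

**Remark 1 (Size of the loss).** As $\eta$ crosses the range (1), the mixed-read rate moves continuously from $K^{-2}$ toward the non-accelerated order $K^{-1}$. For the conservative stepsizes of [14, Corollary 1], the loss $\rho(\alpha)$ is positive but below $10^{-3}$. For a nonexpansive map ($\beta=\frac12$) with $\eta=\frac1{1+\tau}$, we have $\alpha=\frac\tau{1+\tau}$. At $\tau=4$, the worst-case rate is then $\Theta(K^{-2})$ for atomic reads and $\Theta(K^{-7/4})$ for mixed reads.

## 5 Applications to Torn Reads

### 5.1 Simulating mixed reads by coordinates

The next lemma uses a standard Gaussian embedding.

**Lemma 6.** *For every $d$ and $\vartheta<2/\pi$, there are $u_1,\dots,u_n\in\mathbb R^d$ with $\sum_lu_lu_l^\top=\mathbb I$ and the following property. Whenever $\|q\|\le\vartheta\|\delta\|$, some $\varsigma\in[-1,1]^n$ satisfies $\sum_l\varsigma_lu_lu_l^\top\delta=q$.*

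*Proof.* Take independent standard Gaussian vectors $\xi_l$, and put $u_l:=(\sum_{i\le n}\xi_i\xi_i^\top)^{-1/2}\xi_l$ for $n\geq d$. For unit vectors $x,x'$ with $t=\langle x,x'\rangle$, the law of large numbers gives, almost surely,
$$\sum_l|\langle u_l,x\rangle\langle u_l,x'\rangle|\longrightarrow\frac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)\ge\frac2\pi.$$
The sums are $1$-Lipschitz in each argument, so the convergence is uniform. For large $n$, the support function of the compact convex set $\{\sum_l\varsigma_lu_lu_l^\top\delta:|\varsigma_l|\le1\}$ is therefore at least $\vartheta\|\delta\|$ on the unit sphere. Hence this set contains $q$. $\square$

### 5.2 Main result 3: Lower bounds for torn reads

**Theorem 3.** *Suppose that (1) holds.*

- **(i) Coordinate reads.** *For all $K\ge1$, $\mathcal W_K^{\rm torn}\ge c\,(1+N)^{-2+\rho(2\alpha/\pi)}$, where $c=c(s,\gamma)>0$.*
- **(ii) A fixed number of blocks.** *Fix $s,\gamma,\tau,\eta/\beta$ and $0<r<\rho(2\alpha/\pi)$. There are constants $n_b,C,c>0$, depending only on these data, with the following property. For every $K\ge2$, some linear $\beta$-co-coercive $G$ in dimension at most $C\log K$ and some $y^0\neq0$ satisfy*
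$$\beta^2\|Gy^K\|^2\ge cK^{-2+r}\|y^0\|^2$$
*under torn reads that use a fixed partition into at most $n_b$ blocks. Each block of $\hat y^k$ is copied whole from $y^k$ or from $y^{k-\tau}$.*

*Proof.* We first reduce both parts to a choice of fractional signs. Let $G$ be linear and let $U$ be a linear isometry into a larger space. Then $UGU^\top$ has the same co-coercivity constant. Run AFP for this operator from $Uy^0$, with $D_{k,j}=\frac12(\mathbb I+\operatorname{diag}\varsigma_k)$ and entries of $\varsigma_k$ in $[-1,1]$. The iterates are $Uy^k$, where $y^k$ is the trajectory for $G$ with
$$q_k=U^\top(\operatorname{diag}\varsigma_k)U\delta_k.\tag{23}$$
The final residual is an affine function of each single entry of each $\varsigma_k$ when all other entries are fixed. Its norm is convex in that entry. We can therefore move the entries to $\pm1$, one at a time, without decreasing the norm. The same argument applies to a value shared by a block. The resulting reads are torn.

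**(i)** Apply Theorem 2 with $\frac12\le\vartheta<2/\pi$ and $\bar a=2/\pi$. Let $U$ have the rows $u_l^\top$ from Lemma 6. Then (23) realizes the required $q_k$ at every step. The constant in Theorem 2 does not depend on $\vartheta$, so we may let $\vartheta\uparrow2/\pi$ for fixed $K$.

**(ii)** Constants may now depend on all the fixed data. By Lemma 4, it suffices to treat large $K$.

*Step 1: A cascade with few active modes.* Choose $\frac12\le\vartheta<\vartheta'<2/\pi$ with $r<\rho(\vartheta\alpha)$, and take the profile (19) for $a=\vartheta\alpha$. By (20), $\widehat\Psi(r)>0$. Multiply $\psi$ by a smooth cutoff equal to $1$ on a long interval containing $[0,1]$. The new $\psi$ is supported in some $[0,X]$, and its function $\Psi$ still satisfies $\widehat\Psi(r)>0$.

Choose $x_0\in(0,\frac12]$ with $\int_{x_0}^\infty x^{r-1}\Psi(x)\,dx>0$. By convergence of Riemann sums in $\log x$, there are $\theta\in(1,2]$ and $c_1>0$ such that
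$$\sum_{j\in\mathbb Z:\ x\theta^j\ge x_0}(x\theta^j)^r\,\Psi(x\theta^j)\ge c_1\qquad\text{for all }x>0.\tag{24}$$

Use the modes of Lemma 5 with $\mu_j:=\theta^j/N$ for $1\le j\le J:=\lfloor\log_\theta N\rfloor$, and scale mode $j$ by $\mu_j^{r/2}$. Let mode $0$ be the drift of Lemma 4, placed in $\mathbb C$, with $q_k=0$ and $R^2=C_2N^{2-r}$. Take $T_0\ge2X$, and set
$$I_k:=\{j\ge1:x_0\le\mu_jT_k\le2X\}.$$
By Lemma 5(ii), all modes with $\mu_jT_k>2X$ have $q_k=\delta_k=0$. Sum (18) over $I_k$ with weights $\mu_j^r$ and apply (24). The missing indices $j\le0$ account for $O(N^{-r})$. Hence
$$\vartheta^2\|(\delta_k)_{I_k}\|^2-\|(q_k)_{I_k}\|^2\ge\bar M^2c_1T_k^{-r}-CT_k^{-r-1/2}-CN^{-r}.$$
Fix $T_0$ large and then $\epsilon>0$ small. The right side is always at least $-CN^{-r}$, and it is positive when $T_k\le\epsilon N$.

When $T_k>\epsilon N$, enlarge $I_k$ to $\{0\}\cup\{j\ge1:\mu_jT_k\le2X\}$. The added rotating modes have $\mu_j=O(1/N)$ and create a deficit $O(N^{-r})$. For large $C_2$, the drift covers the total deficit, as in Theorem 2. Thus
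$$\|(q_k)_{I_k}\|\le\vartheta\|(\delta_k)_{I_k}\|\qquad\text{for all }k<K.\tag{25}$$
Each $I_k$ is a nonempty interval of at most $j_0$ indices, where $j_0$ is independent of $K$. Moreover, $\min I_k$ is nondecreasing in $k$.

*Step 2: Reusing the blocks.* Choose an integer $j_1$ with $(1-j_0/j_1)\vartheta'\ge\vartheta$. Apply Lemma 6 in dimension $2j_1$ with $\vartheta'$. For $x\in\mathbb C^{J+1}$ and $-j_1<w\le J$, let $x_{[w]}:=(x_w,\dots,x_{w+j_1-1})$, padded with zeros. Define
$$Ux:=\big(j_1^{-1/2}\langle u_l,x_{[w]}\rangle\big)_{l,w}.$$
Every index lies in $j_1$ windows, so $U$ is an isometry into dimension $n(J+j_1)=O(\log K)$. Assign coordinate $(l,w)$ to block $(l,w\bmod j_1)$. There are $n_b=nj_1$ blocks.

Suppose inductively that all modes $j\ge\min I_k$ have followed their prescribed trajectories up to time $k$. The number $\nu$ of windows containing $I_k$ is at least $j_1-j_0$, and these windows lie in distinct residue classes.

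Let $q$ be the prescribed vector $(q_k)_{I_k}$, extended by zero. By (25) and Lemma 6, for each such window $w$ we can choose the values of $\varsigma_k$ in its class so that
$$\sum_l\varsigma_{k,(l,w)}u_lu_l^\top(\delta_k)_{[w]}=\frac{j_1}\nu\,q_{[w]}.$$
Here $\delta_k$ belongs to the actual trajectory. Its components below $I_k$ can only increase $\|(\delta_k)_{[w]}\|$. Set $\varsigma_k=0$ in all other classes.

Every other window in a used class lies entirely below $I_k$, or entirely above it, where $\delta_k=0$. Hence (23) gives the prescribed read on all modes $j\ge\min I_k$. Since $\min I_k$ is nondecreasing, the induction continues.

For large $K$, there is a mode with $\mu_jT_0\in(1/\theta,1]$. It belongs to $I_{K-1}$, so it follows its prescribed trajectory up to time $K$. By Lemma 5(i), $\|Gy^K\|^2\ge c$. Since $\|y^0\|^2=C_2N^{2-r}$, rounding the signs completes the proof. $\square$

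### 5.3 Tuning the stepsize to the horizon

A smaller stepsize reduces the loss in the exponent, but it also slows the method. Because our bounds are uniform in $\eta$ and $\tau$, they determine the best compromise.

**Corollary 1.** *Let $K\ge3\tau$, and take infima over the stepsizes $\eta$ in (1). With constants depending only on $s$ and $\gamma$,*
$$\inf_\eta\mathcal W_K^{\rm at}\asymp\frac{\tau^2}{K^2},\qquad\inf_\eta\mathcal W_K^{\rm torn}\asymp\inf_\eta\mathcal W_K^{\rm mix}\asymp\frac{\tau^2\log(K/\tau)}{K^2}.$$

*Proof.* Put $n:=K/\tau$, so that $N=\ell n$. If $\ell\le\frac12$, then $\alpha\le\ell$. The atomic statement follows from Lemma 4 and from Theorem 1 with $\ell=\frac12$. For the non-atomic upper bound, take $\ell=1/(2\sqrt{\log n})$. Then $(1+N)^{\rho(\alpha)}\le n^{\ell^2}=e^{1/4}$.

For the lower bound, $\alpha\ge\ell/2$ gives $\rho(2\alpha/\pi)\ge\ell^2/40$. If $\ell^2\log n\le1$, then $(1+N)^{-2}\ge\frac{\log n}{4n^2}$. Otherwise $N\ge\sqrt n$, and
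$$(1+N)^{-2+\rho(2\alpha/\pi)}\ge\frac{\exp(\ell^2\log n/80)}{4\ell^2n^2}\ge\frac{\log n}{320n^2}.$$
Theorem 3(i) completes the proof. $\square$

**Remark 2 (One counterexample in Hilbert space).** Take the orthogonal sum of the examples behind Theorem 3(i), with horizons $2^i$ and initial norms $1/i$. This gives one linear co-coercive operator on $\ell_2$ and one torn schedule such that $\limsup_kk^{2-r}\|Gy^k\|^2=\infty$ for every $r<\rho(2\alpha/\pi)$.

**Discussion.** Our lower bounds concern the last iterate of AFP under (1). A method that holds each query fixed for $\tau+1$ steps avoids tearing, so they are not lower bounds for all algorithms. Two questions remain open. First, for torn reads we only locate the loss between $\rho(2\alpha/\pi)$ and $\rho(\alpha)$, whose ratio tends to $4/\pi^2$ for small stepsizes. Second, the dimension of our examples grows with $K$, and we do not know whether a polynomial loss occurs in a fixed finite dimension.

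## A Appendix: Proofs of the Technical Lemmas in Section 3

### A.1 The proof of Lemma 1: Two bounds on the read error

By (8) and Young's inequality,
$$\langle v_k,w_k\rangle\ge M\|v_k\|^2-\tfrac\ell2Q_k=\tfrac M2\big(\|v_k\|^2-P_k(v)\big)+\tfrac m2Q_k.$$
Also, $|\langle r_k,w_k\rangle|\le\|r_k\|\sqrt{2Q_k}\le\frac m4Q_k+\frac2m\|r_k\|^2$. With (5), these estimates prove (9).

For $0\preceq D\preceq\mathbb I$, we have $4\langle x,Dx'\rangle\le\langle x+x',D(x+x')\rangle\le\|x+x'\|^2$. Apply this with $x=\sqrt{B_+}\,u_k$ and $x'=\sqrt{B_-}\,v_{k-j}$. Since $4\sqrt{B_+B_-}=\ell$, averaging over $j$ gives
$$h\sum_j\langle u_k,D_{k,j}v_{k-j}\rangle\le B_+\|u_k\|^2+\tfrac\ell2\langle u_k,[v]_k\rangle+B_-P_k(v).$$
Using $v=u+r$ and $M-\frac\ell2=B_++B_-$, we obtain
$$\big\langle u_k,w_k-\tfrac\ell2(r_k-[r]_k)\big\rangle\ge\langle B_+u_k-B_-v_k,\,v_k-u_k\rangle+\tfrac\ell2\langle u_k,u_k-[u]_k\rangle+B_-\big(\|v_k\|^2-P_k(v)\big).$$
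The first term on the right equals $\sigma\langle u_k,r_k\rangle-B_-\|r_k\|^2$. Applying (5) to the other two proves (10). $\square$

### A.2 The proof of Lemma 2: Summability

Let $T_0>2s+1$ be large, and let $k_0$ be the first index with $ht_{k_0}\ge T_0$. Then $ht_{k_0}\le T_0+1$. We write $C_0$ for constants that may also depend on $T_0$.

*Step 1: The initial segment.* Put $g_k^{\max}:=\max_{j\le k}\|g_j\|$. By (6),
$$\|e_{k+1}\|\le h(k+1)g_k^{\max},\qquad\|v_k\|\le(b+\tfrac32)g_k^{\max}.$$
By (2), $\|g_k\|\le\|\hat y^k\|\le R+h\sum_{j<k}\|v_j\|$. Gronwall's inequality gives $g_k^{\max}\le Re^{(b+3/2)hk}$. Thus $y^k,e_k,v_k,f_k$ have norm at most $C_0R$ for $k\le k_0$, and these indices contribute at most $C_0R^2$ to (11).

From now on, $k\ge k_0$. Then $1/t_k\le h/T_0$ and $\eta_k=h(1+O(1/T_0))$. By (7),
$$h\|f_k\|^2\le\frac{ChQ_k}{t_k^2}+\frac{C\|e_{k+1}\|^2}{ht_k^2}.\tag{26}$$

*Step 2: Convergence.* Let $V_k:=\frac12\|y^k\|^2+\frac b{2\gamma}\|\tilde z^k\|^2+\frac M2S_k(v)$. By (6),
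$$\Delta V_k\le-\eta_k\big\langle g_k,y^k-\tfrac h2v_k\big\rangle-\frac b{n_k}\big\langle e_{k+1},e_{k+1}+\tfrac h2v_k\big\rangle+\tfrac M2\Delta S_k(v).$$
Since $0\in A0$, we have $\langle g_k,a_k\rangle\ge0$. Use (8), then (9) with $r=f$, and Young's inequality. For large $T_0$,
$$\eta_k\big\langle g_k,y^k-\tfrac h2v_k\big\rangle\ge\eta_k\langle g_k,w_k-f_k\rangle\ge\tfrac M2\Delta S_k(v)+\tfrac{hm}8Q_k-Ch\|f_k\|^2.$$
With (26), this gives, for large $T_0$,
$$V_{k+1}+c\big(hQ_k+\|e_{k+1}\|^2/t_k\big)\le V_k.\tag{27}$$
Hence $y^k$, $\tilde z^k$, and $e_k$ are bounded by $C_0R$, and $\sum_{k\ge k_0}(hQ_k+\|e_{k+1}\|^2/t_k)\le C_0R^2$.

It follows that $Q_k\to0$, $f_k\to0$, and $Gy^k\to0$. Since $\sum1/t_k=\infty$, there is a subsequence along which $e_k\to0$ and $y^k$ tends to a root $\bar x$. Inequality (27) also holds with $V_k$ centered at $\bar x$. That sequence is nonincreasing and tends to zero along the subsequence. Therefore $y^k\to\bar x$ and $e_k\to0$.

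*Step 3: An implicit trajectory with the same anchor.* Starting from $\bar y^{k_0}:=0$, use Minty's theorem to define
$$h\bar v_k:=\bar y^k-\bar y^{k+1}=\eta_k\bar g_k+\frac b{n_k}\bar e_{k+1},\qquad\bar g_k\in A\bar y^{k+1},\qquad\bar e_k:=\bar y^k-\tilde z^k.$$
Put $d_k:=y^k-\bar y^k=e_k-\bar e_k$ and $X_k:=hn_{k+1}\|\bar v_k\|$. Monotonicity with $0\in A0$ gives $\|\bar y^{k_0+1}\|\le\frac b{n_{k_0}}\|\tilde z^{k_0+1}\|$, so $X_{k_0}\le C_0R$.

For $k>k_0$, the identity $\bar e_{k+1}=\bar e_k-h\bar v_k-\frac\gamma{n_k}e_{k+1}$ gives
$$\bar g_k=\frac{n_k+b}{t_k}\bar v_k-\frac b{ht_k}\Big(\bar e_k-\frac\gamma{n_k}e_{k+1}\Big),\qquad\bar g_{k-1}=\frac{n_{k-1}}{t_{k-1}}\bar v_{k-1}-\frac b{ht_{k-1}}\bar e_k.$$
Monotonicity gives $\langle\bar g_k-\bar g_{k-1},\bar v_k\rangle\le0$. Since $n_{k-1}/t_{k-1}\le n_k/t_k$, we deduce
$$\Big(1+\frac{b-1}{n_{k+1}}\Big)X_k\le X_{k-1}+\frac C{t_k}\big(\|\bar e_k\|+\|e_{k+1}\|\big).$$
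Multiply by $2X_k$, apply Young's inequality using $b>1$, and sum. By Step 2, for every $K\ge k_0$,
$$\sum_{k=k_0}^K\frac{X_k^2}{t_k}\le C_0R^2+C\sum_{k=k_0+1}^K\frac{\|d_k\|^2}{t_k}.\tag{28}$$

*Step 4: Comparing the trajectories.* Let $r_k:=\bar g_k+f_k$ and $u_k:=v_k-r_k=g_k-\bar g_k$. Then $d_k=(1+b/n_k)d_{k+1}+\eta_ku_k$. Monotonicity and (8) give
$$\langle u_k,d_{k+1}\rangle\ge\big\langle u_k,w_k-f_k-\tfrac h2v_k\big\rangle.$$
Expand $\|d_k\|^2$, and use $\eta_k\ge h$ and $\eta_k(1+b/n_k)=h(1+O(1/T_0))$. We obtain
$$\tfrac12\|d_k\|^2-\tfrac12\Big(1+\frac b{n_k}\Big)^2\|d_{k+1}\|^2\ge h\big\langle u_k,w_k-f_k-\tfrac h2r_k\big\rangle-\frac{Ch}{T_0}\big(Q_k+\|r_k\|^2+\|f_k\|^2\big).$$
Put $Y_k:=X_k^2+\|e_{k+1}\|^2+\|d_{k+1}\|^2$, so that $\|\bar g_k\|^2\le CY_k/(ht_k)^2$. By (9) and (26), the quantity $Z_k:=\frac12\|d_k\|^2+\frac M2S_k(v)$ satisfies, for large $T_0$,
$$Z_{k+1}+\frac b{t_k}\|d_{k+1}\|^2+chQ_k\le Z_k+\frac{CY_k}{ht_k^2}.$$
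Multiply by $ht_k$ and use $Z_{k+1}\le\frac12\|d_{k+1}\|^2+Q_k$:
$$ht_{k+1}Z_{k+1}+\tfrac h2\|d_{k+1}\|^2+(c\,ht_k-1)hQ_k\le ht_kZ_k+\frac{CY_k}{t_k}.$$
Sum over $k$ and insert (28). Since $1/t_k\le h/T_0$, the terms containing $\|d_k\|^2$ on the right are absorbed for large $T_0$. Thus $\sum_{k\ge k_0}h^2t_kQ_k\le C_0R^2$. Together with (26) and Steps 1 and 2, this proves (11). $\square$

## B Appendix: Proofs of the Technical Lemmas in Section 4

### B.1 The proof of Lemma 4: The drift

Let $\bar g:=\frac2{9(s+1)(1+N)}$ and $\epsilon:=\frac1{3(s+1)}$. Suppose that $k\le K$ and $0\le v_j\le\frac32\bar g$ for $j<k$. Then $y^j,\hat y^j\in[1-\epsilon,1]$ and $(1-\epsilon)\bar g\le g_j\le\bar g$ for $j\le k$.

Induction on the first identity in (6) gives $0\le-e_{j+1}\le h\bar g\,t_{j+1}/(s+1)$ for $j\le k$. Since $bt_{k+1}/t_k\le s+\frac13$, the second identity gives
$$t_k\bar g\ge n_kv_k=t_kg_k+\frac bhe_{k+1}\ge t_k\bar g\Big(1-\epsilon-\frac{s+1/3}{s+1}\Big)=\epsilon t_k\bar g.$$
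Hence $\epsilon\bar g\le v_k\le\frac32\bar g$, which completes the induction. $\square$

### B.2 The proof of Lemma 5: One rotating mode

Let $\omega:=\sqrt{\mu/\bar M}\le\sqrt3$, and let $G$ be multiplication by $(1+\mathrm i/\omega)^{-1}$. Then $\langle Gy,y\rangle=|Gy|^2$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. For $t\le N$, define
$$E(t):=\varphi(t/N)\,\psi\big(\mu(T_0+N-t)\big),\qquad Y(t):=\omega^{-1}E(t)e^{\mathrm i\omega t},\qquad y^k:=Y(hk).$$
The coefficient of $g_k$ in the update of $y^{k+1}$ is nonzero. Hence exactly one input sequence $g_k$ makes AFP generate these points, and it satisfies (6) and (7). Set
$$\hat y^k:=G^{-1}g_k=(1+\mathrm i/\omega)(v_k-f_k).$$

Part (i) follows from $|Gy^K|=|\psi(\mu T_0)|/\sqrt{1+\omega^2}$. In both cases of (ii), we have $y^0=\dots=y^{k+1}=0$, so $q_k=\delta_k=0$.

For (iii), write $t:=hk$, $x:=\mu T_k$, and $\epsilon:=e^{-\kappa x}$. Since $1/N\le\mu\le1$, we have $E^{(j)}=O(\omega^{2j}\epsilon)$ on $[t-\ell,t+h]$ for $j\le3$. On this interval,
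$$Y'=\big(\mathrm iE+E'/\omega\big)e^{\mathrm i\omega t},\qquad Y''=-\omega Ee^{\mathrm i\omega t}+O(\omega^2\epsilon),\qquad Y'''=O(\omega^2\epsilon).$$
Taylor's formula gives $v_k=-Y'(t)-\frac h2Y''(t)+O(\omega^2\epsilon)$ and $\delta_k=-\frac\ell2Y'(t)+O(\omega\epsilon)$. Therefore
$$G^{-1}v_k=y^k-\mathrm i\big(ME+E'/\omega^2\big)e^{\mathrm i\omega t}+O(\omega\epsilon),\qquad\delta_k=-\tfrac{\mathrm i\ell}2Ee^{\mathrm i\omega t}+O(\omega\epsilon).$$

Next, $f_k=0$ if $h(k+1)\le N/4$. Otherwise $ht_k\ge N/4$. The anchor is a convex combination of iterates, so $|e_{k+1}|+h|v_k|\le4\max_j|y^j|\le C/\omega$. By (7), $|G^{-1}f_k|\le C/(\mu N)$ in both cases. Since $q_k=\hat y^k-y^k-\delta_k$, we obtain
$$q_k=-\mathrm i\bar M\big(E+E'/\mu\big)e^{\mathrm i\omega t}+O\Big(\omega\epsilon+\frac1{\mu N}\Big).$$

Finally, $E(t)=\psi(x)$ and $E'(t)/\mu=-\psi'(x)$ for $t\ge N/2$. For $t<N/2$, we have $x\ge\mu N/2$, so both identities hold up to $O(1/(\mu N))$. Using $\ell/2=\bar M\alpha$, we conclude that
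$$|q_k|=\bar M|\psi(x)-\psi'(x)|+O\Big(\omega\epsilon+\frac1{\mu N}\Big),\qquad|\delta_k|=\bar M\alpha|\psi(x)|+O\Big(\omega\epsilon+\frac1{\mu N}\Big).$$
All these terms are bounded, so squaring proves (18). $\square$
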